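# THE GAP BETWEEN MOMENTUM AND SGD WITH DISCONTINUOUS SCORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averaged momentum and averaged SGD agree to first order on the same observations. We ask how far apart they are, and whether the limiting distance vanishes with the momentum coefficient. For quantile regression with stepsizes $\eta_0t^{-\alpha}$, $1/2<\alpha<1$, the averages from any two distinct stable filters of unit gain differ at the exact order $n^{-(1+\alpha)/2}$. Their difference has a mixed normal limit determined by a jump process. Its mean square has a sharp lower bound, common to all pairs of filters and approached as momentum tends to zero. This floor is positive exactly when the model has at least two continuous covariates besides the intercept. Each average then contains an asymptotically Gaussian component made of interactions among a positive fraction of the sample. We determine the limiting Hoeffding spectrum at degrees much larger than $n^\alpha$ and show that it reproduces the stepsize schedule.

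## 1 INTRODUCTION

Momentum replaces the current stochastic score by a weighted sum of past scores. After Polyak-Ruppert averaging (Polyak & Juditsky, 1992), this replacement is invisible on the root-$n$ scale. Tang et al. (2024) prove this for smooth losses. Anonymous (2026), called the source paper below, extends it to stable linear filters and discontinuous scores. By its Corollary C.3, two filtered averages of the same observations differ by $o_p(n^{-1/2})$. We ask what this difference is for the quantile score. In particular, momentum with coefficient $\beta=0$ is SGD. Is the limiting difference small when $\beta$ is small?

The quantile score is piecewise constant in the parameter. Two nearby runs therefore receive identical scores at most steps, and those steps do not draw them together. Occasionally a response falls between their fitted values. Their gap then moves by a full step, however small it was before. In units of the stepsize, the gap behaves as a jump process.

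First, we derive the limit law of the difference between two filtered averages. Its covariance is an integral against a stationary law of the jump process. The relevant law is selected by the intercept of the rescaled gap modulo one, which converges.

Second, we find the infimum of the limiting mean square over all pairs of distinct filters. It is zero with at most one continuous covariate and positive definite with two or more. In the latter case, the limits $n\to\infty$ and $\beta\downarrow0$ do not commute.

Third, we locate this floor within a single estimator. At high degrees, the variance carried by interactions among $k$ observations is asymptotically proportional to the $k$th stepsize, in the sense of tail sums. The constant does not depend on the filter.

### 1.1 Related work

Comparisons of coupled runs have mainly relied on smoothness. Yuan et al. (2016) bound the mean-square distance between constant-step momentum and SGD. Lee, Zummo & Wu (2026) prove geometric contraction of coupled momentum runs for scores that are Lipschitz in $L^p$. For quantile regression, Lee et al. (2025) develop inference from the averaged path, and Wei et al. (2026) obtain finite-sample Gaussian approximations. To our knowledge, the law of the difference between two filtered quantile runs has not been identified.

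Hardt et al. (2016) establish stability of SGD for smooth convex losses. Bassily et al. (2020) show that nonsmooth losses can be much less stable, using worst-case examples of growing dimension. Our results give exact limits in a fixed regular model.

We use the decomposition of Hoeffding (1948) and Efron & Stein (1981), and the link between resampling and spectral mass from noise sensitivity theory (Benjamini et al., 1999). The occupation measure argument follows Kurtz (1992) and Lamberton & Pagès (2002). The change of variables that removes the filter comes from the source paper.

Section 2 introduces the gap process and Section 3 states the results. The appendix contains the proofs.

## 2 METHODOLOGY

Let $Z_t=(X_t,Y_t)$ be i.i.d. copies of $Z=(X,Y)$, where $X=(1,W^{\mathsf T})^{\mathsf T}\in\mathbb R^d$ and $W$ has $m=d-1\ge0$ coordinates. For $\tau\in(0,1)$, let
$$G(\theta,Z)=X\{\mathbf 1(Y\le X^{\mathsf T}\theta)-\tau\},\qquad g(\theta)=\mathbb EG(\theta,Z),\qquad g(\theta_\star)=0.$$
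The linear model may be misspecified. Write $f(\cdot\mid X)$ for the conditional density of $Y$, $f_\tau(X)=f(X^{\mathsf T}\theta_\star\mid X)$ and $\xi_t^\star=G(\theta_\star,Z_t)$. Set $\mathrm A=\mathbb E\{f_\tau(X)XX^{\mathsf T}\}$, $\mathrm S=\operatorname{Var}(\xi_1^\star)$ and $\Sigma=\mathrm A^{-1}\mathrm S\mathrm A^{-1}$.

**Filtered runs.** A run of the filter $(\mathrm B,\mathrm C,\mathrm P)$ is
$$v_t=\mathrm Bv_{t-1}+\mathrm CG_t,\qquad \theta_t=\theta_{t-1}-\eta_t\mathrm Pv_t,\qquad G_t=G(\theta_{t-1},Z_t),$$
with average $\bar\theta_n=n^{-1}\sum_{t=1}^n\theta_t$.

**Assumption 2.1.** *Each filter has spectral radius $\rho(\mathrm B)<1$ and gain $\mathrm P(\mathrm I-\mathrm B)^{-1}\mathrm C=\mathrm I_d$. Initial values are deterministic. All runs use $\eta_t=\eta_0t^{-\alpha}$ with $\eta_0>0$ and $1/2<\alpha<1$.*

Normalized momentum is $(\beta\mathrm I,(1-\beta)\mathrm I,\mathrm I)$. Two filters are *distinct* if their responses $\mathrm P\mathrm B^k\mathrm C$ differ for some $k\ge0$. The scale of our results is
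$$r_n=\frac n{\sqrt{T_n}}\sim\Big(\frac{1-\alpha}{\eta_0}\Big)^{1/2}n^{(1+\alpha)/2},\qquad T_n=\sum_{t=1}^n\eta_t.$$

**The gap between two runs.** Put $e_t=\theta_t-\theta_\star$, $\mathrm D=\mathrm P\mathrm B(\mathrm I-\mathrm B)^{-1}$ and $u_t=e_t-\eta_t\mathrm Dv_t$. Proposition C.1 of the source paper gives
$$u_{t+1}=u_t-\eta_{t+1}G_{t+1}+(\eta_t-\eta_{t+1})\mathrm Dv_t.\tag{1}$$
For runs labeled 1 and 2, define
$$x_t=\frac{u_t^1-u_t^2}{\eta_t},\qquad w_t=\mathrm D_1v_t^1-\mathrm D_2v_t^2,\qquad y_t=x_t+w_t=\frac{\theta_t^1-\theta_t^2}{\eta_t}.$$
With $\Delta_t=G_t^1-G_t^2$ and $\kappa_t=\eta_t/\eta_{t+1}-1=O(1/t)$, identity (1) becomes
$$x_{t+1}=x_t-\Delta_{t+1}+\kappa_ty_t.\tag{2}$$
The first coordinate of $\Delta_t$ is an integer. We call the first coordinate of $x_t$ modulo one the *phase*. Only the last term of (2) changes it.

**The limiting jump process.** The stationary version of $w_t$ is the bounded centered vector
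$$w=\sum_{k\ge0}\mathrm R_k\xi_{k+1}^\star,\qquad \mathrm R_k=\mathrm D_1\mathrm B_1^k\mathrm C_1-\mathrm D_2\mathrm B_2^k\mathrm C_2.$$
Since $\mathrm D\mathrm B^k\mathrm C=\sum_{l>k}\mathrm P\mathrm B^l\mathrm C$ and the gains agree, some $\mathrm R_k$ is nonzero exactly when the filters are distinct. For $x,y\in\mathbb R^d$, define
$$L_y\psi(x)=\mathbb E\big[f_\tau(X)|X^{\mathsf T}y|\{\psi(x-\operatorname{sgn}(X^{\mathsf T}y)X)-\psi(x)\}\big],$$
$$\Gamma(y)=\mathbb E\{f_\tau(X)|X^{\mathsf T}y|XX^{\mathsf T}\}.$$
Averaging over $w$ gives $L\psi(x)=\mathbb E_wL_{x+w}\psi(x)$ and $\bar\Gamma(x)=\mathbb E_w\Gamma(x+w)$.

The jumps of $L$ preserve $E_\varphi=(\varphi+\mathbb Z)\times\mathbb R^m$ for each $\varphi\in\mathbb R/\mathbb Z$. Write $\nu(F)=\int F\,d\nu$. A probability $\nu$ with finite first moment is *stationary* if $\nu(L\psi)=0$ for all $\psi\in C_c^1(\mathbb R^d)$. We then set
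$$\mathrm V(\nu)=\mathrm A^{-1}\nu(\bar\Gamma)\mathrm A^{-1}.$$

**Resampling and interactions.** A square-integrable statistic $F(Z_1,\ldots,Z_n)$ has the orthogonal Hoeffding decomposition $F=\sum_{k=0}^n\Pi_kF$. The partial sum through degree $k$ is its best $L^2$ approximation by sums of functions of at most $k$ observations each.

Let $Z_t^\varepsilon$ equal $Z_t$ with probability $1-\varepsilon$ and an independent copy otherwise, independently over $t$. Write $F^\varepsilon$ for $F$ evaluated on this sample. A Hoeffding component has conditional mean zero once any of its arguments is resampled. Hence
$$\mathbb E(F^\varepsilon\mid Z_1,\ldots,Z_n)=\sum_k(1-\varepsilon)^k\Pi_kF.\tag{3}$$

## 3 THEORETICAL RESULTS

### 3.1 The limit law of the gap

**Assumption 3.1.** *If $m\ge1$, then $W$ is bounded and has a bounded density that is bounded away from zero on some open ball. The density $f(y\mid X)$ is bounded and Lipschitz in $y$, uniformly in $X$, and $f_\tau(X)$ is bounded away from zero.*

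Assumptions 2.1 and 3.1 are in force throughout. They make $\mathrm A$ and $\mathrm S$ positive definite. We assume nothing about the trajectory: Lemma A.2 supplies the required bounds for every such filter, without projection.

**Proposition 3.2.**

*(i) For distinct filters, each $E_\varphi$ carries exactly one stationary law $\nu_\varphi$. The matrix $\mathrm V_\varphi=\mathrm V(\nu_\varphi)$ is positive definite and continuous in $\varphi$.*

*(ii) Let $w=0$. If $m\le1$, the only stationary law on $E_0$ is the point mass at the origin. If $m\ge2$, exactly one stationary law on $E_0$ has no atom at the origin. In either case call this law $\nu_\circ$. Then $\mathrm V_\circ=\mathrm V(\nu_\circ)$ is zero for $m\le1$ and positive definite for $m\ge2$.*

*(iii) If $\operatorname{ess\,sup}\|w\|\to0$ along pairs of distinct filters and $\varphi\to0$, then $\mathrm V_\varphi\to\mathrm V_\circ$.*

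The threshold has a simple origin. When $w=0$, the process waits at $x$ for a time of order $1/\|x\|$, and this function is locally integrable on $\mathbb R^m$ exactly when $m\ge2$.

**Theorem 3.3.** *Run two distinct filters on the same observations. Their phase converges in probability to a random variable $\Phi\in\mathbb R/\mathbb Z$, and*
$$\big\{\sqrt n(\bar\theta_n^1-\theta_\star),\ r_n(\bar\theta_n^1-\bar\theta_n^2)\big\}\xrightarrow{d}\big\{\Sigma^{1/2}N_1,\ \mathrm V_\Phi^{1/2}N_2\big\},$$
*where $N_1,N_2\sim\mathcal N_d(0,\mathrm I)$ and $\Phi$ are independent. Moreover,*
$$r_n^2\,\mathbb E(\bar\theta_n^1-\bar\theta_n^2)(\bar\theta_n^1-\bar\theta_n^2)^{\mathsf T}\longrightarrow\mathbb E\mathrm V_\Phi.$$

The phase can affect the covariance. Suppose $m=0$, $0<\varphi<1$ and $|w|\le\min(\varphi,1-\varphi)$. The stationary process alternates between $\varphi$ and $\varphi-1$, leaving them at rates $f_\tau\varphi$ and $f_\tau(1-\varphi)$. Thus $\mathrm V_\varphi=2\varphi(1-\varphi)/f_\tau$.

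### 3.2 A floor common to all filters

The matrix $\mathrm V_\circ$ depends only on the law of $X$ and on $f_\tau$.

**Theorem 3.4.** *For every pair of distinct filters and all initial values,*
$$\mathbb E\mathrm V_\Phi\succeq\mathrm V_\circ.$$
*The bound is sharp. For SGD and normalized momentum, with a common $\theta_0$ and zero initial states, $\mathbb E\mathrm V_\Phi\to\mathrm V_\circ$ as $\beta\downarrow0$.*

With two or more continuous covariates, every fixed $\beta>0$ therefore leaves a mean-square gap of at least $\{\operatorname{tr}\mathrm V_\circ+o(1)\}r_n^{-2}$. At $\beta=0$ the gap is identically zero.

### 3.3 The Hoeffding spectrum

For a single run, let $H_{n,k}=\sum_{j>k}\Pi_j\bar\theta_n$. This is the error of the best approximation of degree $k$.

**Theorem 3.5.** *Suppose $k_n/n^\alpha\to\infty$ and $k_n/n\to\rho\in[0,1]$. For every filter,*
$$\operatorname{Var}(H_{n,k_n})=\frac{\mathrm V_\circ}{2n^2}\sum_{k_n<k\le n}\eta_k+o(r_n^{-2}).\tag{4}$$
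*Equivalently, $r_n^2\operatorname{Var}(H_{n,k_n})\to(1-\rho^{1-\alpha})\mathrm V_\circ/2$. If $\rho=0$, then also*
$$\big\{\sqrt n(\bar\theta_n-\theta_\star),\ r_nH_{n,k_n}\big\}\xrightarrow{d}\big\{\Sigma^{1/2}N_1,\ (\mathrm V_\circ/2)^{1/2}N_2\big\},$$
*with $N_1,N_2$ independent standard normal vectors.*

For $m\ge2$, raising the degree of an expansion within the range $n^\alpha\ll k\ll n$ gives no leading-order improvement. Informally, the remaining contribution of step $t$ is scrambled by resampling any earlier observation, so it acts as an interaction of degree $t$.

The same obstruction applies to approximation by stable statistics. Let $F_n$ have Efron-Stein sum $\sum_kk\,\mathbb E\|\Pi_kF_n\|^2=o(\eta_n)$. This holds, for example, if resampling any one observation changes $F_n$ by $O(1/n)$ in $L^2$. Its components above degree $\rho n$ then have second moment $o(r_n^{-2})$. Projecting onto those degrees and letting $\rho\downarrow0$ gives
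$$\liminf_n r_n^2\,\mathbb E\|\bar\theta_n-F_n\|^2\ge\tfrac12\operatorname{tr}\mathrm V_\circ.$$

## 4 CONCLUDING REMARKS

For quantile regression, the choice among fixed filters of unit gain first appears at order $n^{-(1+\alpha)/2}$. This is smaller than the standard error by a factor of order $n^{-\alpha/2}$, so the intervals of the source paper are unaffected. With at least two continuous covariates, part of the difference persists however similar the filters are. The size of this floor equals the combined variance of the two averages' high-degree components.

We have not obtained closed forms for $\mathrm V_\circ$ when $m\ge2$ or for the law of $\Phi$. For $m\le1$, (4) gives only an upper bound. Unbounded covariates and the spectrum at degrees $O(n^\alpha)$ are not treated.

## A THEORETICAL SUPPLEMENT

Positive constants $c,C$ may change between lines. Stability gives $\|\mathrm B^k\|\le Cq^k$ for some $q<1$. Since the scores are bounded, so are $v_t$ and $w_t$.

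### A.1 Stationary laws

*Proof of Proposition 3.2.*

**Step 1: rates and moments.** Let $\Lambda(x)=\mathbb E\{f_\tau(X)|X^{\mathsf T}(x+w)|\}$ be the jump rate, with $X$ independent of $w$. For $y\ne0$, $X^{\mathsf T}y\ne0$ almost surely. Compactness and homogeneity therefore give
$$\Gamma(y)\succeq c\|y\|\mathrm I,\qquad c\,\mathbb E\|x+w\|\le\Lambda(x)\le C\,\mathbb E\|x+w\|.$$
Jensen's inequality gives $\mathbb E\|x+w\|\ge\|x\|$. For distinct filters $w$ is nonconstant, so $\inf_x\mathbb E\|x+w\|>0$ and $\inf\Lambda>0$. These bounds prove the positive definiteness claims once the laws exist.

Where $\Lambda(x)>0$, let $Q(x,\cdot)$ be the law after one jump. Stationarity says that the finite measure $\pi=\Lambda\nu$ is $Q$-invariant. It therefore extends to bounded measurable test functions.

Densities on $E_\varphi$ refer to counting measure times Lebesgue measure. If $p_W$ is the density of $W$, a jump from $x$ to $x\mp X$ has rate density
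$$p_W(W)f_\tau(X)\,\mathbb E_w\{X^{\mathsf T}(x+w)\}_\pm\le C\Lambda(x),\tag{5}$$
with $p_W=1$ when $m=0$. Thus $Q(x,\cdot)$ has density at most $C$.

Since $\mathbb Ew=0$,
$$L\|x\|^2=-2x^{\mathsf T}\mathrm Ax+\operatorname{tr}\bar\Gamma(x)\le-c\|x\|^2+C\Lambda(x).\tag{6}$$
By concavity, $L(\|x\|^2\wedge R)\le\mathbf 1(\|x\|^2<R)L\|x\|^2$. Integrate and let $R\to\infty$. Together with $\pi=\pi Q$, this shows that every stationary law satisfies
$$\nu(\|x\|^2)\le C,\qquad \nu\text{ has density at most }C/\Lambda\text{ on }\{\Lambda>0\}.\tag{7}$$
The constants in (7) depend on the filters only through a bound on $\|w\|$.

**Step 2: existence.** Suppose the filters are distinct, or $w=0$ and $m\ge2$. Dividing (6) by $\Lambda$ gives $Q\|x\|^2\le\|x\|^2-c\|x\|+C$. Start the jump chain away from the origin. The Cesàro averages of its laws have bounded first moments and bounded densities. They have a weak limit point $\pi$, which does not charge $\{\Lambda=0\}$.

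The kernel $Q$ is weakly continuous on $\{\Lambda>0\}$, so $\pi$ is invariant. The measure $\pi/\Lambda$ is finite, because either $\inf\Lambda>0$ or $1/\|z\|$ is locally integrable on $\mathbb R^m$. Its normalization is stationary.

**Step 3: supports.** Let $\nu$ be stationary on $E_\varphi$ with $\nu\{\Lambda=0\}=0$. Let $O$ consist of the points having a neighborhood on which the density of $\pi$ is essentially bounded away from zero. It is open in $E_\varphi$ and contained in $\operatorname{supp}\nu$.

Let $\mathcal B$ be $\{1\}$ times the ball in Assumption 3.1, with $\mathcal B=\{1\}$ if $m=0$. By (5) and Jensen's inequality, the rate density from $x$ to $x-b$ is at least $c(b^{\mathsf T}x)_+$ for $b\in\pm\mathcal B$. Integrating over a neighborhood of $x$ gives
$$x\in\operatorname{supp}\nu,\quad b\in\pm\mathcal B,\quad b^{\mathsf T}x>0\quad\Longrightarrow\quad x-b\in O.\tag{8}$$
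For $m=0$, iterating (8) shows that $\nu$ charges the point of $E_\varphi$ in $[0,1)$.

For $m\ge1$, choose $b_0=(1,z_0)\in\mathcal B$ with $z_0\ne0$. Define the nonempty convex slabs
$$\mathcal S_s=\{x\in\{s\}\times\mathbb R^m:\ 0<b_0^{\mathsf T}x<\|b_0\|^2\},\qquad s\in\varphi+\mathbb Z.$$
If $x\in\mathcal S_s\cap\operatorname{supp}\nu$, applying (8) with $b_0$ and then $-b_0$ gives $x\in O$. Hence $\mathcal S_s\cap O$ is both open and closed in $\mathcal S_s$. A slab that meets $O$ thus lies in $O$.

Since $\mathcal B$ spans $\mathbb R^d$, (8) shows that $O$ is nonempty. Take $x\in O$ with $b_0^{\mathsf T}x/\|b_0\|^2\notin\mathbb Z$. Repeated moves by $\pm b_0$ bring it into a slab, so some $\mathcal S_s$ lies in $O$.

Now take $b=(1,(1-\delta)z_0)\in\mathcal B$ with $\delta>0$ small, depending on $s$. On $\mathcal S_s$ we have $b^{\mathsf T}x=\delta s+(1-\delta)b_0^{\mathsf T}x$.

- If $x\in\mathcal S_s$ and $b_0^{\mathsf T}x>b_0^{\mathsf T}b$, then (8) gives $x-b\in O\cap\mathcal S_{s-1}$.
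- If $x\in\mathcal S_s$ and $b_0^{\mathsf T}x<\delta\|z_0\|^2$, then (8) applies successively with $b_0,-b,-b_0$. It gives $x+b\in O\cap\mathcal S_{s+1}$.

By induction, every slab lies in $O$.

**Step 4: uniqueness and the threshold.** By Step 3, two stationary laws on $E_\varphi\cap\{\Lambda>0\}$ cannot be mutually singular. The positive and negative parts of a finite invariant signed measure are invariant. If two such laws $\nu,\nu'$ differed, the normalizations of $(\nu-\nu')^\pm$ would therefore be mutually singular stationary laws. This proves uniqueness.

Let $w=0$ and $m\le1$, and suppose a stationary law on $E_0$ has mass away from the origin. Its conditional law given $x\ne0$ is stationary, and Step 3 gives $0\in O$. For $m=0$ this follows by iterating (8). For $m=1$, apply (8) at $x=b\in\mathcal S_1$.

When $m=0$, this contradicts $\pi\{0\}=0$. When $m=1$, the density of $\nu$ is at least $c/|z|$ near the origin of $\{0\}\times\mathbb R$, which is not integrable.

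**Step 5: continuity.** Let $\varphi_k\to\varphi$, either with $w$ fixed or with $w_k\to0$ uniformly and $\varphi=0$. By (7), the stationary laws are tight with uniformly integrable first moments. The functions $L\psi$ and $\bar\Gamma$ converge uniformly. Every limit point is therefore stationary on $E_\varphi$ for the limiting generator. When $m\ge2$, the density bound $C/\|x\|$ excludes an atom at the origin. Step 4 identifies the limit, which proves continuity and (iii). □

### A.2 Trajectory bounds

Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on all randomness up to time $t$.

**Lemma A.1.** *Let $z_t$ be adapted with $\|z_t\|\le Ct$, and put $h_t=z_{t+1}-z_t$. Suppose that for large $t$, outside an event of probability $O(t^{-5})$ determined at time $t$,*
$$z_t^{\mathsf T}\mathbb E_th_t\le\eta_t(C-c\|z_t\|^2),\qquad \mathbb E_t\|h_t\|^k\le C\eta_t(1+\|z_t\|^{k-1}),\quad k=2,4.$$
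*Then $\sup_t\mathbb E\|z_t\|^4<\infty$.*

*Proof.* Use $\|z+h\|^4\le\|z\|^4+4\|z\|^2z^{\mathsf T}h+C(\|z\|^2\|h\|^2+\|h\|^4)$ and Young's inequality. The exceptional event contributes $O(1/t)$. Thus $\mathbb E\|z_{t+1}\|^4\le(1-c\eta_t)\mathbb E\|z_t\|^4+C\eta_t$, which gives boundedness. □

Adding a term of size $O\{(1+\|z_t\|)/t\}$ to $h_t$ preserves these hypotheses, since $1/t=o(\eta_t)$ and $\|z_t\|\le Ct$.

**Lemma A.2.** *For all $\delta,p>0$, $\mathbb P(\|e_t\|>\delta)=O(t^{-p})$. Also $\mathbb E\|e_t\|^4=O(\eta_t^2)$.*

*Proof.* The Jacobian $\mathbb E\{f(X^{\mathsf T}\theta\mid X)XX^{\mathsf T}\}$ of $g$ is positive semidefinite, bounded and Lipschitz. It is at least $c\mathrm I$ within some distance $\delta_0$ of $\theta_\star$. Hence $u^{\mathsf T}g(\theta_\star+u)\ge c\|u\|\min(\|u\|,\delta_0)$. By (1),
$$\|u_{t+1}-u_t\|\le C\eta_t,\qquad \mathbb E_t(u_{t+1}-u_t)=-\eta_{t+1}g(\theta_\star+u_t)+O(\eta_t^2).\tag{9}$$
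In particular, $\|u_t\|\le Ct^{1-\alpha}$. After a fixed time $t_0$, the conditional drift of $\|u_t\|$ is at most $-c\eta_t$ on $\{\|u_t\|>\delta\}$, and the increments are smaller than $\delta$.

Suppose $\|u_t\|>3\delta$. Let $s\ge t_0$ be the smallest index such that $\|u_k\|>\delta$ throughout $[s,t]$. Either $s=t_0$ or $\|u_s\|\le2\delta$. The martingale part of $\|u_t\|-\|u_s\|$ is at least
$$3\delta-\|u_s\|+c\sum_{k=s}^{t-1}\eta_k.$$
For each $s\ge t/2$, use $\sum\eta_k^2\le C\eta_t\sum\eta_k$. Azuma's inequality bounds the probability by $\exp(-c/\eta_t)$. For $s<t/2$, use $\sum\eta_k^2\le C$ to obtain $\exp(-ct^{2-2\alpha})$ for large $t$. A union bound over $s$ and $e_t=u_t+O(\eta_t)$ prove the first claim.

By (9), Lemma A.1 now applies to $u_t/\sqrt{\eta_t}$, with exceptional event $\{\|u_t\|>\delta_0\}$. This proves the second claim. □

The mean remainder $g(\theta_\star+e)-\mathrm Ae$ is $O(\|e\|^2)$, and $\sum_{t\le n}\eta_t=o(\sqrt n)$. Lemma A.2 therefore verifies Assumption 3.3 of the source paper. Its Proposition C.16 and Theorem 3.4 give
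$$\sqrt n(\bar\theta_n-\theta_\star)=-\mathrm A^{-1}n^{-1/2}\sum_{t\le n}\xi_t^\star+o_p(1).\tag{10}$$

### A.3 Martingale reduction

Let run 1 process $(Z_t)$ and run 2 process $(Z_t^\varepsilon)$, where $0\le\varepsilon\le\min(\eta_n,1/2)$. Identity (2) still holds, and Lemma A.2 applies to each run. All bounds below are uniform in $n$, $\varepsilon$ and $t\le n$. Put $\bar e_t=\|e_t^1\|+\|e_t^2\|$.

At a step without resampling, $\Delta_{t+1}$ is nonzero only if the response lies between the two fitted values. It then equals $\operatorname{sgn}(X_{t+1}^{\mathsf T}y_t)X_{t+1}$. Thus, for bounded $F$ with $F(0)=0$,
$$\mathbb E_tF(\Delta_{t+1})=\eta_t\mathbb E_X\big[f_\tau(X)|X^{\mathsf T}y_t|F(\operatorname{sgn}(X^{\mathsf T}y_t)X)\big]+O\{\|F\|_\infty(\eta_t\|y_t\|\bar e_t+\varepsilon)\}.\tag{11}$$
After reducing $\delta_0$ if necessary, $p_t=\mathbb P_t(\Delta_{t+1}\ne0)$ satisfies
$$c\eta_t\|y_t\|\mathbf 1(\bar e_t\le\delta_0)\le p_t\le C\eta_t(1+\|y_t\|).\tag{12}$$
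Also $\mathbb E_t\Delta_{t+1}=g(\theta_t^1)-g(\theta_t^2)=\eta_t\mathrm A_ty_t$. Here $\mathrm A_t$ averages the Jacobian over the segment between the iterates, so $\|\mathrm A_t-\mathrm A\|\le C\bar e_t$. Define
$$\zeta_{t+1}=\Delta_{t+1}-\mathbb E_t\Delta_{t+1},\qquad M_n=-\mathrm A^{-1}T_n^{-1/2}\sum_{t=1}^n\zeta_{t+1}.$$

**Lemma A.3.** *We have $\sup_{t\le n+1}\mathbb E\|x_t\|^4\le C$ and $r_n(\bar\theta_n^1-\bar\theta_n^2)-M_n\to0$ in $L^2$. For $1\le s\le k\le n$,*
$$\Big\|\sum_{t=s}^k\kappa_ty_t\Big\|_{L^2}\le Cs^{-(1-\alpha)/2}.\tag{13}$$
*The constants depend on the runs only through bounds on $\|\theta_0\|$ and $\sup_t\|\mathrm Dv_t\|$.*

*Proof.* We have $\|x_t\|\le Ct$, and $\mathrm A_t\succeq c\mathrm I$ when $\bar e_t\le\delta_0$. By (2), (12) and boundedness of $w_t$, Lemma A.1 applies to $x_t$. In particular, $\mathbb E\|\zeta_{t+1}\|^2\le C\eta_t$.

Rearranging (2) gives
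$$\mathrm A(\theta_t^1-\theta_t^2)=-\zeta_{t+1}+x_t-x_{t+1}+\mathfrak r_t,\qquad \mathfrak r_t=\kappa_ty_t+\eta_t(\mathrm A-\mathrm A_t)y_t.\tag{14}$$
The fourth-moment bounds give $\|\mathfrak r_t\|_{L^2}\le C(t^{-1}+\eta_t^{3/2})$. These bounds sum to $o(\sqrt{T_n})$ because $\alpha>1/2$. Summing (14) proves the approximation by $M_n$.

For (13), write $\kappa_ty_t=\gamma_t(\theta_t^1-\theta_t^2)$, where $\gamma_t=\eta_{t+1}^{-1}-\eta_t^{-1}$ is decreasing and $O(t^{\alpha-1})$. Multiply (14) by $\gamma_t$ and sum. The martingale has $L^2$ norm $O(s^{(\alpha-1)/2})$. Abel summation bounds the increments of $x_t$ by $O(\gamma_s)$. The remainders contribute $O(s^{\alpha-1}+s^{-\alpha/2})$. □

For $\varepsilon=0$, (2) and (13) show that the phase converges in probability. This defines $\Phi$.

### A.4 The conditional variance

We consider two cases.

- **Case I.** The filters are distinct and $\varepsilon=\lambda/n$ for fixed $\lambda\ge0$. Put $\sigma=1$, $\varphi=\Phi$ and $\mathrm V=\mathrm V_\Phi$, where $\Phi$ belongs to the pair without resampling.
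- **Case II.** The runs have the same matrices and initial values, and $\varepsilon=o(\eta_n)$. Let $\sigma$ be the first resampled index, and put $\varphi=0$ and $\mathrm V=\mathrm V_\circ$.

Let $\langle M_n\rangle$ be the sum of the conditional covariances of the increments of $M_n$.

**Lemma A.4.** *In both cases,*
$$\langle M_n\rangle-\mathrm V\,T_n^{-1}\sum_{\sigma\le t\le n}\eta_t\longrightarrow0\quad\text{in }L^1.$$

*Proof.* Define the occupation measure $\mu_n=T_n^{-1}\sum_{\sigma\le t\le n}\eta_t\delta_{x_t}$, whose mass is at most one.

**Step 1: averaging the filter state.** Let $F(x,w)$ be Lipschitz when $w$ ranges over a bounded set. We claim that
$$T_n^{-1}\sum_{t\le n}\eta_t\{F(x_t,w_t)-\mathbb E_wF(x_t,w)\}\to0\quad\text{in }L^1.\tag{15}$$
Fix $\ell$ and, for $t>\ell$, put $w_t^{(\ell)}=\sum_{k<\ell}\mathrm R_k\xi_{t-k}^\star$. For either run, $\mathbb E\|G_t-\xi_t^\star\|\le C\sqrt{\eta_t}$. Together with (2) and (12), this gives
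$$\mathbb E\|w_t-w_t^{(\ell)}\|\le Cq^\ell+C_\ell\sqrt{\eta_t},\qquad \mathbb E\|x_t-x_{t-\ell}\|\le C_\ell\eta_t.$$
The vector $w_t^{(\ell)}$ is independent of the history at time $t-\ell$. Hence $\mathbb E_{t-\ell}F(x_{t-\ell},w_t^{(\ell)})$ is within $Cq^\ell$ of $\mathbb E_wF(x_{t-\ell},w)$.

The deviations of $F(x_{t-\ell},w_t^{(\ell)})$ from these conditional means are bounded and uncorrelated at lags of at least $\ell$. Their weighted average has variance at most $C\ell\sum_t\eta_t^2/T_n^2\to0$. Letting $n\to\infty$ and then $\ell\to\infty$ proves (15).

**Step 2: approximate stationarity.** Let $\psi\in C_c^1$. By (2) and (11), the increment $\psi(x_{t+1})-\psi(x_t)$ has conditional mean
$$\eta_tL_{y_t}\psi(x_t)+O(\eta_t\|y_t\|\bar e_t+\varepsilon+\kappa_t\|y_t\|).$$
The errors sum to $o(T_n)$ in $L^1$. The increments have second moments $O(\eta_t)$ and a bounded total. It follows that $T_n^{-1}\sum\eta_tL_{y_t}\psi(x_t)\to0$ in $L^1$.

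Likewise, (11) gives $\sum\mathbb E_t\zeta_{t+1}\zeta_{t+1}^{\mathsf T}=\sum\eta_t\Gamma(y_t)+o_{L^1}(T_n)$.

Both $L_{x+w}\psi(x)$ and $\Gamma(x+w)$ satisfy the hypothesis of Step 1. In Case II, times before $\sigma$ contribute nothing, since $x_t=0$, $L\psi(0)=0$ and $\bar\Gamma(0)=0$. Therefore
$$\mu_n(L\psi)\to0,\qquad \langle M_n\rangle-\mathrm A^{-1}\mu_n(\bar\Gamma)\mathrm A^{-1}\to0\quad\text{in }L^1.\tag{16}$$

**Step 3: the phase.** For fixed $s$, with probability tending to one no index up to $s$ is resampled. On that event $x_s$ has its value without resampling. Later changes of phase are bounded by (13). Letting $n\to\infty$ and then $s\to\infty$ gives
$$\mathbb E\,\mu_n\{\operatorname{dist}(\cdot,E_\varphi)\}\to0.\tag{17}$$

**Step 4: no mass at the origin.** Consider Case II with $m\ge2$. Call $s$ a disagreement if $\Delta_s\ne0$. The first disagreement is $\sigma$ almost surely.

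Given the history at time $t$, the last $m$ coordinates of $x_{t+1}$ have, on $\{\Delta_{t+1}\ne0\}$, a subprobability density at most
$$C\eta_t(1+\|y_t\|).\tag{18}$$
Without resampling, this follows from the bounded densities of $W$ and $Y\mid X$. With resampling, which has probability $\varepsilon\le\eta_t$, condition on the independent copy. The slope part of $G_{t+1}^1$ is $(1-\tau)W_{t+1}$ or $-\tau W_{t+1}$, so it has bounded density.

For $t\ge\sigma$, let $s(t)$ be the last disagreement up to $t$. Fix $\delta>0$ and define
$$U_t=\|x_{s(t)}\|^{-1}\mathbf 1(\|x_{s(t)}\|\le\delta),$$
with $U_t=0$ before $\sigma$. In $\mathbb R^m$, $\int_{\|z\|\le\delta}\|z\|^{-1}dz=C\delta^{m-1}$. Hence (18) gives $\mathbb EU_{t+1}\le\mathbb E\{U_t(1-p_t)\}+C\eta_t\delta^{m-1}$. Summation yields
$$\sum_{t\le n}\mathbb E(U_tp_t)\le C\delta^{m-1}T_n.\tag{19}$$

Write $s=s(t)$. The two scores agree on $(s,t]$, so $\|w_k\|\le Cq^{k-s}$ for $s\le k\le t$. By (1),
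$$\|\eta_tx_t-\eta_sx_s\|\le C_1\eta_s/s.$$
Let $\Omega_n$ be the event that every disagreement $s\le n$ satisfies $\|x_s\|\ge s^{-1/2}\ge2C_1/s$. By (18), for each large fixed $s_1$,
$$\mathbb P(\Omega_n^c)\le s_1\varepsilon+C\sum_{s\ge s_1}\eta_ss^{-m/2}.$$
Thus $\mathbb P(\Omega_n)\to1$.

On $\Omega_n$ we have $\|x_t\|\ge\|x_{s(t)}\|/2$. If also $t-s(t)\ge C_2\log n$, with $C_2$ large, then $\|w_t\|\le n^{-1/2}/4$, and so $\|y_t\|\ge\|x_{s(t)}\|/4$. If in addition $\bar e_t\le\delta_0$ and $\|x_t\|<\delta/2$, then (12) gives $U_tp_t\ge c\eta_t$.

Times within $C_2\log n$ steps after a disagreement have expected $\mu_n$-weight $O(\log n/T_n)$, by (12) and $\sum\eta_t^2<\infty$. Times with $\bar e_t>\delta_0$ have expected weight $o(1)$ by Lemma A.2. Consequently, (19) implies
$$\limsup_n\mathbb E\,\mu_n\{\|x\|<\delta/2\}\le C\delta^{m-1}.\tag{20}$$

**Step 5: identification.** We have $\mathbb E\mu_n(\|x\|^2)\le C$. The pairs $(\mu_n,\varphi)$ are therefore tight when measures are tested against continuous functions of at most linear growth. Let $(\mu,\varphi)$ be a subsequential limit in law.

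Apply (16) to a countable uniformly dense family of test functions. Together with (17), it shows that $\mu$ is almost surely a multiple of a stationary law on $E_\varphi$. In Case II with $m\ge2$, (20) and the portmanteau theorem exclude an atom at the origin. Proposition 3.2 now gives
$$\mathrm A^{-1}\mu(\bar\Gamma)\mathrm A^{-1}-\mu(1)\mathrm V=0.$$
The left side is continuous in $(\mu,\varphi)$. Its value at $(\mu_n,\varphi)$ thus tends to zero in probability. It is bounded in $L^2$, so the convergence holds in $L^1$. Combining this with (16) proves the lemma. □

Taking expectations in Lemmas A.3 and A.4 gives
$$r_n^2\,\mathbb E(\bar\theta_n^1-\bar\theta_n^2)(\bar\theta_n^1-\bar\theta_n^2)^{\mathsf T}=o(1)+\begin{cases}\mathbb E\mathrm V_\Phi,&\text{Case I},\\[2pt] \mathrm V_\circ T_n^{-1}\sum_{t\le n}\eta_t\{1-(1-\varepsilon)^t\},&\text{Case II}.\end{cases}\tag{21}$$

### A.5 Proofs of the main results

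We use the following martingale central limit theorem (Hall & Heyde, 1980, Corollary 3.1 and the remarks after it). Suppose the increments of an array are bounded by constants tending to zero, and the summed conditional variances converge in probability. A constant limit gives the corresponding normal law. A random limit gives stable convergence to the corresponding mixed normal law, provided the filtration does not depend on $n$.

*Proof of Theorem 3.3.* Take Case I with $\lambda=0$, so that $\langle M_n\rangle\xrightarrow{p}\mathrm V_\Phi$. By (12), the conditional covariances of $\zeta_{t+1}$ with $\xi_{t+1}^\star$ sum to $O_{L^1}(T_n)$, which is $o(\sqrt{nT_n})$. Apply the martingale theorem to linear combinations of $M_n$ and $n^{-1/2}\sum_{t\le n}\xi_{t+1}^\star$. Equation (10) and Lemma A.3 give the joint limit, and (21) gives the second moments. □

*Proof of Theorem 3.4.*

**Step 1: the lower bound.** Fix $a\in\mathbb R^d$, put $F_j=r_na^{\mathsf T}\bar\theta_n^j$, and take $\varepsilon=\lambda/n$. By (3) and orthogonality,
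$$\begin{aligned}0&\le2\,\mathbb E(F_1-F_2)(F_1^\varepsilon-F_2^\varepsilon)\\&=\mathbb E(F_1-F_2^\varepsilon)^2+\mathbb E(F_1^\varepsilon-F_2)^2-\mathbb E(F_1-F_1^\varepsilon)^2-\mathbb E(F_2-F_2^\varepsilon)^2.\end{aligned}$$
The two samples are exchangeable, so the first two terms are equal and fall under Case I. The last two fall under Case II. By (21),
$$a^{\mathsf T}(\mathbb E\mathrm V_\Phi)a\ge a^{\mathsf T}\mathrm V_\circ a\,(1-\alpha)\int_0^1(1-e^{-\lambda u})u^{-\alpha}\,du.$$
Letting $\lambda\to\infty$ proves the bound.

**Step 2: sharpness.** For fixed $s$, the SGD run almost surely has no zero residual through time $s$. For all sufficiently small $\beta$, the momentum run therefore has the same indicators through that time. Thus $x_s\to0$ almost surely as $\beta\downarrow0$.

The bound (13) is uniform over $\beta\le1/2$, so $\Phi\to0$ in probability. Also $\operatorname{ess\,sup}\|w\|=O(\beta)$. Proposition 3.2(iii) gives $\mathrm V_\Phi\xrightarrow{p}\mathrm V_\circ$. These matrices are uniformly bounded by (7), so their expectations converge. □

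*Proof of Theorem 3.5.* Fix $a\in\mathbb R^d$. Put $F=r_na^{\mathsf T}\bar\theta_n$, $\omega_k=\mathbb E(\Pi_kF)^2$ and $v=a^{\mathsf T}\mathrm V_\circ a/2$. Computing $\mathbb E(F-F^\varepsilon)^2/2$ by (3) and by (21) shows that, whenever $\varepsilon=o(\eta_n)$,
$$\sum_{k=1}^n\{1-(1-\varepsilon)^k\}\omega_k=\frac v{T_n}\sum_{k=1}^n\{1-(1-\varepsilon)^k\}\eta_k+o(1).\tag{22}$$

**Step 1: degrees proportional to $n$.** Let $\chi_n=\sum_k(k/n)\omega_k\delta_{k/n}$, a measure on $[0,1]$. Taking $\varepsilon=1/n$ in (22) shows that its mass is bounded. Taking $\varepsilon=\lambda/n$ shows that every weak limit $\chi$ satisfies
$$\int\frac{1-e^{-\lambda u}}u\,\chi(du)=v(1-\alpha)\int_0^1(1-e^{-\lambda u})u^{-\alpha}\,du,$$
where the left integrand equals $\lambda$ at zero. Differentiate in $\lambda$. Uniqueness of Laplace transforms gives $\chi(du)=v(1-\alpha)u^{1-\alpha}du$. Hence $\sum_{k>k_n}\omega_k\to v(1-\rho^{1-\alpha})$ when $\rho>0$.

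**Step 2: intermediate degrees.** If $\rho=0$, Step 1 gives $\liminf\sum_{k>k_n}\omega_k\ge v$. Choose $\varepsilon=(\eta_n/k_n)^{1/2}$, so that $\varepsilon=o(\eta_n)$ and $k_n\varepsilon\to\infty$. The right side of (22) tends to $v$, and its weights $1-(1-\varepsilon)^k$ tend to one uniformly over $k>k_n$. All terms are nonnegative, so
$$\sum_{k>k_n}\omega_k\to v,\qquad \sum_{k\le k_n}\{1-(1-\varepsilon)^k\}\omega_k\to0.\tag{23}$$
Since $a$ is arbitrary, (4) follows.

**Step 3: the normal limit.** Keep this choice of $\varepsilon$. By (3) and (23),
$$r_na^{\mathsf T}H_{n,k_n}=F-\mathbb E(F^\varepsilon\mid Z_1,\ldots,Z_n)+o_{L^2}(1).$$
Let $F^{(1)},\ldots,F^{(J)}$ come from conditionally independent $\varepsilon$-resamplings, and put $F^{(0)}=F$. Their mean $J^{-1}\sum_{j=1}^JF^{(j)}$ approximates the conditional expectation with mean-square error at most $\mathbb E(F^\varepsilon-F)^2/J\le C/J$.

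Each pair of these $J+1$ runs falls under Case II, with resampling probability $\varepsilon$ or $2\varepsilon-\varepsilon^2$. Its first resampled index is $o_p(n)$. By Lemmas A.3 and A.4, $F^{(i)}-F^{(j)}$ is within $o_{L^2}(1)$ of a martingale whose conditional variance tends to $2v$.

These martingales are additive across pairs. By polarization, those for $(0,i)$ and $(0,j)$ have conditional covariance tending to $v$ when $i\ne j$. The martingale theorem gives
$$\frac1J\sum_{j=1}^J(F-F^{(j)})\xrightarrow{d}\mathcal N\{0,v(1+1/J)\}.$$
The conditional covariance with the sum in (10) vanishes, as in the proof of Theorem 3.3. The convergence is therefore joint with (10), with independent limits. Letting $J\to\infty$ and applying the Cramér-Wold device completes the proof. □
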